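# Recovering and Classifying Weak Block Signal Subgraphs: Iterative Screening Nearly Matches All Low-Degree Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative vertex screening searches for the subgraph on which two populations of graphs differ by scoring vertices against progressively smaller vertex sets. Its theory does not say how much iteration gains, or whether another efficient method could gain more. We answer both questions, the second within the low-degree framework, for dense inhomogeneous Erdős–Rényi graphs with an unknown background, a bounded number of hidden vertex types, and effects too weak for any single edge to be significant. Signal types may have widely different sizes, and effects may have arbitrary signs and sparsity. We give one polynomial-time screening method with two guarantees on every such model. If a statistic of degree $n^{\varepsilon/30}$ can even weakly distinguish a signal type from the null type using an $n^{-\varepsilon}$ fraction of the graphs, the method finds every vertex of that type, with no false discoveries. If such a statistic can even weakly classify a new graph after the effects are multiplied by $n^{-\varepsilon/2}$, a linear classifier built during screening has vanishing error. When sizes and effect moments are powers of $n$ without ties, a linear-time version suffices for recovery, and the critical sample exponent is the value of a bottleneck path. For any $\theta<1/2$, this version can need $n^{\theta}$ times fewer graphs than any statistic of a single row.

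*Keywords:* iterative screening, signal subgraph, graph classification, low-degree statistics

## 1. Introduction

In connectomics one observes labelled graphs on a common vertex set. One wants to locate the vertices that carry the label, and to use them to classify new graphs [2]. Shen, Wang, Badea, Priebe and Vogelstein [1] proposed to score each row of the adjacency matrix, restrict the graph to the high-scoring vertices, and repeat. Their experiments favour iteration. Their recovery bound, however, is derived from the theory of one-shot screening [3] and holds equally without iteration. It leaves open what iteration achieves and what lies beyond its reach.

Iteration is known to help in finding a planted clique [4, 5, 6] or small clusters [7]. The limits of efficient methods are usually studied through low-degree polynomials. Recovery thresholds are known for one planted block [8, 9] and for communities of comparable size [9, 10, 11]. For *detection* in dense graphs there are results covering whole families of models. Star counts are optimal at constant degree for any planted subgraph [12], and stars and 4-cycles suffice for four families of block models [13]. For *recovery* of a general planted subgraph, Huleihel [14] proves a low-degree lower bound in terms of its overall density, and matches it for a class of nearly regular subgraphs. A signal whose parts have different sizes and strengths is not described by one density, because locating one part changes the difficulty of the next.

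This paper treats such signals when there are boundedly many vertex types, the background is dense, and individual edges are weak. Model by model and type by type, a weighted form of iterative screening recovers whatever a low-degree statistic can weakly find, at the cost of a factor $n^\varepsilon$ in sample size. The same holds for classification, at the cost of a factor $n^{\varepsilon/2}$ in effect size. For power-law parameters without ties we compute the critical sample exponent and separate it polynomially from that of one-shot screening. The main idea is that a round of screening in which nothing new is found certifies a lower bound for everything that remains.

The method combines colour refinement [15], vertex splitting [5], seed vertices [16] and message passing [6]. The lower bound uses the cumulant method of Schramm and Wein [8], in a dual form as in [9], and Kunisky's coordinate degree [17]. The new step is to show that a bounded number of screening operations controls all the cumulants.

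## 2. Preliminaries

### 2.1 Setting and Notations

Each vertex $u\in V=[n]$ has an independent hidden *type* $\tau_u\in\{0,\dots,L-1\}$, equal to $a$ with probability $n_a/n$. Given the types, each unordered pair receives an independent *effect*
$$\Delta_{uv}\sim\nu_{\tau_u\tau_v}.$$
The distributions $\nu_{ab}=\nu_{ba}$ are arbitrary, except that $\nu_{0b}$ is the point mass at zero.

Given $\Delta$, the observed graphs are independent. A graph with label $y\in\{0,1\}$ is undirected and has independent edges with probabilities $P_{uv}+y\Delta_{uv}$. The background $P$ is a deterministic matrix with no assumed structure. We observe $m$ graphs $A^{(y)}_1,\dots,A^{(y)}_m$ of each label.

The *signal vertices* are $S=\{u:\tau_u\ne0\}$. As in [1], deleting the edges inside $S$ removes all dependence on the label. Our algorithms know $L$, but not $P$, the $n_a$ or the $\nu_{ab}$.

### 2.2 Low-Degree Statistics

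The *record* of a pair is the list of its entries in all observed graphs. A statistic has *degree at most $D$* if it is a sum of arbitrary functions, each depending on at most $D$ records. This includes every polynomial of degree $D$ in the adjacency entries. The statistic may depend on $P$, the $n_a$ and the $\nu_{ab}$.

**Definition 1.** Distinguishing two laws, with expectations $\mathbb E'$ and $\mathbb E''$, is *$\varepsilon$-hard* if every statistic $f$ of degree at most $n^{\varepsilon/30}$ satisfies
$$|\mathbb E'f-\mathbb E''f|\le n^{-\varepsilon/50}\sqrt{\mathbb E'f^2+\mathbb E''f^2}.$$

Since constants can be subtracted from $f$, the gap between its means is then negligible compared with its larger standard deviation. This is standard evidence of computational difficulty, though not a proof against all polynomial-time algorithms. We apply the definition to two problems.

- *Finding type $a$* means distinguishing the law of the data given $\tau_1=a$ from its law given $\tau_1=0$.
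- *Classification* means distinguishing $Y=1$ from $Y=0$ when the data include one further graph, with label $Y$ and the same $\Delta$.

## 3. Main Method

For a pair $uv$ put $d_i=A_i^{(1)}[u,v]-A_i^{(0)}[u,v]$. The edge statistic of *order* $j$ is
$$Z^j_{uv}=m^{j/2}\binom mj^{-1}\sum_{i_1<\dots<i_j}d_{i_1}\cdots d_{i_j},\qquad Z^0_{uv}=1.$$
It is unbiased for $(\sqrt m\,\Delta_{uv})^j$, whatever the background. In particular, $Z^2_{uv}/(4m)$ estimates the squared distance covariance between the edge and a fair label.

Our algorithms maintain a partition of the vertices into *classes*. To *cut* a class by a score at width $\omega$ is to sort its vertices by score and divide it at every gap larger than $\omega$. Unlike in [1], low-scoring vertices are kept, and are scored again against each smaller class that is found.

**Algorithm 1 (Plain Iterative Screening).**

1. Start with the single class $V$.
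2. Repeat $L$ times:
   - For each current class $J$ and each $j\in\{1,2\}$, compute $T(u)=\sum_{v\in J\setminus\{u\}}Z^j_{uv}$ for all $u\in V$.
   - Cut every current class by each such $T$ at width $2\sqrt{|J|}\log^4n$, and pass to the common refinement.
3. Output the complement $\hat S$ of the largest class.

This takes time $O(mn^2)$. Row sums can cancel, however, as when effects are positive within two equally large types and negative between them. To cover all models we allow weighted sums.

Fix an integer $K$. Each round has its own disjoint vertex sets $F_0,\dots,F_K$, called *folds*. A *probe* is a vector $h$ supported on $G=J\cap F_i$, where $J$ is a current class and $i\ge1$. It *uses* $F_i$ and possibly other folds, but never $F_0$. For a class $I$ and an order $1\le j\le K$, it defines the *score*
$$s(u)=\sum_vZ^j_{uv}h(v)-\frac1{|I\cap F_0|}\sum_{u'\in I\cap F_0}\sum_vZ^j_{u'v}h(v)$$
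for $u\in I$ outside the folds it uses. There are three kinds of probe.

- A *uniform* probe is $h=|G|^{-1/2}\mathbf 1_G$. It uses only $F_i$.
- A *seed* probe is $h=\mathbf 1_x-\mathbf 1_{x'}$ with $x,x'\in G$. It uses only $F_i$.
- A *product* probe starts from one or more scores $s_l$ on $J$ whose probes use disjoint sets of folds, none containing $F_i$. It is $h=|G|^{-1/2}(H-\bar H)$ on $G$, where $H=\prod_ls_l$ and $\bar H$ is the average of $H$ on $G$. It uses those folds and $F_i$.

At most one seed may enter the construction of a probe.

**Algorithm 2 (Weighted Iterative Screening).**

1. Split $V$ into halves, and call one the target. Split the other evenly into $L$ batches of $K+1$ folds. Start with the single class $V$.
2. For $\ell=1,\dots,L$:
   - Build all probes in batch $\ell$, and then retire that batch.
   - Cut the remaining vertices of every class by every score, at width $2t\|h\|_2$, where $t=\log^{K+2}n$. Pass to the common refinement.
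3. Put into $\hat S$ the target vertices outside the largest class.
4. Repeat with the halves exchanged, and output $\hat S$.

There are $O(n^2)$ probes, so the time is $O(mn^2+n^4)$ for fixed $K$ and $L$.

Algorithm 2 also yields a classifier. In any round, two probes $h,h'$ that involve no seed and use disjoint folds give the *candidates*
$$W_{uv}=h(u)h'(v)Z^{j-1}_{uv},\qquad 1\le j\le K.$$
Write $W\cdot A=\sum_{u,v}W_{uv}A[u,v]$. Take one additional graph $A_*^{(y)}$ of each label, and select the nonzero candidate maximizing $|W\cdot(A_*^{(1)}-A_*^{(0)})|/\|W\|_F$. A new graph $A$ receives the label $y$ for which $W\cdot A_*^{(y)}$ is nearest to $W\cdot A$.

## 4. Theoretical Properties

We work under four assumptions.

- The number of types $L$ and a constant $c_0>0$ are fixed. All other parameters may depend on $n$.
- $n_0\ge2n/3$, and $n_a\ge\log^3n$ for every $a$.
- $P_{uv}$ and $P_{uv}+\Delta_{uv}$ lie in $[c_0,1-c_0]$ almost surely.
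- Edges are weak: $m\Delta_{uv}^2\le1$ almost surely.

*Overwhelming probability* means probability $1-n^{-\omega(1)}$. In the first two theorems, $\varepsilon\in(0,1)$ is fixed, $K=\lceil8/\varepsilon^2\rceil$ and $m\ge K$.

The first theorem says that screening misses only what is hard.

**Theorem 1.** *Let $1\le m_0\le mn^{-\varepsilon}$. With overwhelming probability, the output of Algorithm 2 satisfies $\hat S\subseteq S$, and it contains all vertices of every type $a\ne 0$ for which finding type $a$ from $m_0$ graphs per label is not $\varepsilon$-hard.*

The second gives the same conclusion for classification, whether or not $S$ can be recovered.

**Theorem 2.** *Suppose that classification from $m$ graphs per label is not $\varepsilon$-hard when all effects are multiplied by $n^{-\varepsilon/2}$. Then, with the original effects, the classifier of Section 3 has error probability $n^{-\omega(1)}$.*

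Next we compute the recovery threshold. A model is *power-law* if, for fixed exponents,
$$m=n^{\mu+o(1)},\qquad n_a=n^{\alpha_a+o(1)},\qquad\Big|\int x^j\,d\nu_{ab}(x)\Big|=n^{-j\beta^j_{ab}/2+o(1)}\quad(j=1,2),$$
where $\mu>0$, $\alpha_a>0$, and $\beta^j_{ab}=\infty$ denotes a zero moment. It has *no ties* if, for each $j$, the finite numbers $\alpha_b-j\beta^j_{ab}/2$ are distinct over ordered pairs $(a,b)$. Define
$$\mu_1(a)=\min_{b,\;j\in\{1,2\}}\Big(\beta^j_{ab}+\frac{1-2\alpha_b}j\Big),\qquad\mu(a\mid b)=\min_{j\in\{1,2\}}\Big(\beta^j_{ab}-\frac{\alpha_b}j\Big).$$
These are the costs of finding type $a$ directly, and of finding it once type $b$ is located. The cost of the best chain of types is
$$\mu^*(a)=\min_{k\ge1}\ \min_{a_1,\dots,a_k=a}\max\{\mu_1(a_1),\mu(a_2\mid a_1),\dots,\mu(a_k\mid a_{k-1})\}.$$

**Theorem 3.** *Consider a power-law model with no ties, and a type $a\neq0$.*

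1. *If $\mu>\mu^*(a)$, then with overwhelming probability Algorithm 1 outputs a subset of $S$ containing all vertices of type $a$.*
2. *If $\mu<\mu^*(a)$, then for every fixed $\varepsilon\in(0,1)$ and all large $n$, finding type $a$ from $m_0\le mn^{-\varepsilon}$ graphs per label is $\varepsilon$-hard.*

One-shot screening scores a vertex using only its own row and the labels. It cannot improve on $\mu_1(a)$, whatever dependence measure or computing time it uses.

**Theorem 4.** *In a power-law model with $\mu<\mu_1(a)$, the total variation distance between the laws of the records in row 1, given $\tau_1=a$ and given $\tau_1=0$, tends to zero. The weak-edge assumption is needed only for pairs incident to type $a$.*

The proofs are in the appendix.

## 5. A Core–Periphery Example

Fix $\alpha\in(1/2,1)$ and $\mu_0>0$, and let $P\equiv1/2$. Take a core with $n_1=n^\alpha$ and a periphery with $n_2=n^{1/2}$. Let the effect be $n^{-(\mu_0+2\alpha-1)/2}$ within the core, $n^{-(\mu_0+\alpha)/2}$ between core and periphery, and zero elsewhere. There are no ties, and
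$$\mu_1(1)=\mu(2\mid1)=\mu_0,\qquad\mu_1(2)=\mu_0+1-\alpha.$$

For $\mu$ slightly above $\mu_0$ all edges are weak, so Algorithm 1 recovers $S$ exactly by Theorem 3. For every $\mu<\mu_0+1-\alpha$ the peripheral edges are weak, so by Theorem 4 a peripheral row is indistinguishable from a null row. Iteration thus lowers the sample exponent by $1-\alpha$, which can be arbitrarily close to $1/2$.

The example also shows why low-scoring vertices should be kept. The periphery looks null in the first round and becomes visible only once the core is known.

## 6. Conclusion

For weak signals with boundedly many types in a dense background, iterative screening reaches the low-degree limits of both recovery and classification, up to arbitrarily small powers of $n$. This holds for each model separately. For power-law models without ties, recovery needs only repeated row sums over the classes already found.

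The results concern the two algorithms above, and not the deletion rule of [1]. They are asymptotic, and the constants in Algorithm 2 are large. Strong edges, sparse backgrounds, dependent edges and a growing number of types are not covered.

# APPENDIX

Throughout, $n$ is large and $\eta=n^{-\varepsilon/8}$. Constants $C$ depend only on $\varepsilon,L,c_0$, and $X\lesssim X'$ means $|X|\le X'\log^Cn$.

## A.1 Technical Preliminaries

### A.1.1 Stable Partitions

Put $w^j_{ab}=m^{j/2}\int x^jd\nu_{ab}(x)$. Then $|w^j_{ab}|\le1$ and $\mathbb E[Z^j_{uv}\mid\tau]=w^j_{\tau_u\tau_v}$.

Fix a partition $\mathcal P$ of the types, and identify each class with the vertices of its types. For a class $I$ and $a\in I$ let
$$N_I=\sum_{b\in I}n_b,\qquad y_a=n_a/\sqrt{N_I},\qquad y_a^+=\max(y_a,1).$$
For functions on the types in $I$ define
$$\langle f,g\rangle=\sum_{a\in I}y_af(a)g(a),\qquad\|f\|^2=\langle f,f\rangle,\qquad|f|_*=\max_{a\in I}\sqrt{y_a^+}\,|f(a)|.$$
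Then $|f|_\infty\le|f|_*\le n^{1/4}|f|_\infty$. Call $f$ *centred* if $\langle f,1\rangle=0$.

For $a\in I$ and $b\in J$, possibly with $I=J$, decompose
$$w^j_{ab}=\bar w^j_{IJ}+\frac{\phi^j_{IJ}(a)}{\sqrt{N_J}}+\frac{\phi^j_{JI}(b)}{\sqrt{N_I}}+r^j_{ab},\tag{1}$$
where each $\phi$ is centred and $r^j_{ab}=r^j_{ba}$ is centred in each argument. Set
$$(M^j_{IJ}g)(a)=\sum_{b\in J}y_br^j_{ab}g(b),\qquad\kappa^j_{IJ}=\max_{a\in I,\,b\in J}|r^j_{ab}|\sqrt{y_a^+y_b^+}.$$
We omit indices when they are clear. The function $Mg$ is centred, $M1=0$, and $M_{JI}$ is the adjoint of $M_{IJ}$. The definitions give
$$|Mg|_*\le L\kappa|g|_*,\qquad\|Mg\|\le L\kappa\|g\|.\tag{2}$$

*Profiles* are defined recursively. Each $\phi^j_{IJ}$ is a profile on $I$ of size 1. If $g$ is a profile on $J$ of size $k$, then $M^j_{IJ}g$ is a profile on $I$ of size $k+1$. A product of two profiles on $I$ is a profile, and their sizes add.

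**Definition 2.** The partition $\mathcal P$ is *stable* if, considering only orders $j\le K$, every $\kappa^j_{IJ}$ is at most $\eta^{-1}$ and every profile of size $k\le K$ has $|f|_\infty\le\eta^{-k}$. It is *flat* if, for all $I,J$ and $j\le K$,
$$\|\phi^j_{IJ}\|\le m^{1/4}\eta^{-1},\qquad\sqrt{N_IN_J}\,|\bar w^j_{IJ}|\le m^{1/2}\eta^{-1}.$$

### A.1.2 Concentration

Let $p=\lceil\log^2n\rceil$. For independent mean-zero variables, the Marcinkiewicz–Zygmund inequality gives
$$\Big\|\sum X_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum\|X_i\|_{L^p}^2\Big)^{1/2}.\tag{3}$$
By Markov's inequality, $|X|\le3\|X\|_{L^p}$ with overwhelming probability.

The power sums of the $d_i$ of degree $k\ge2$ are at most $m\le m^{k/2}$ in absolute value. Newton's identities therefore give $|Z^j_{uv}|\le C(1+|\sum_i d_i|/\sqrt m)^j$ for $j\le K$. By Hoeffding's inequality and the weak-edge assumption, $\|Z^j_{uv}\|_{L^p}\le C\log^jn$ given the types.

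Write each score as
$$s(u)=\hat f(\tau_u)+\xi(u),\qquad\xi(u)=\sum_v(Z^j_{uv}-w^j_{\tau_u\tau_v})h(v).$$
This defines its random *mean function* $\hat f$. With overwhelming probability, the following hold for all type partitions, all batches, and all probes built from them.

- **(E1)** If $F$ is a fold, a half or $V$, it contains $\frac{|F|}nn_a(1+O(n_a^{-1/2}\log n))$ vertices of type $a$. Also $Z^j_{uv}\lesssim1$ for all pairs and $j\le K$.
- **(E2)** $|\xi(u)|\le t\|h\|_2$, and the average of $\xi$ on $I\cap F_0$ is $\lesssim N_I^{-1/2}\|h\|_2$.
- **(E3)** For a product probe, with $g=\prod_l\hat f_l$,
$$\sum_{v\in G:\,\tau_v=b}(H(v)-g(b))\lesssim\sqrt{n_b}\prod_l\big(|\hat f_l|_\infty+t\|h_l\|_2\big).$$
- **(E4)** For a candidate,
$$W\cdot\Delta-m^{-1/2}\sum_{u,v}h(u)h'(v)w^j_{\tau_u\tau_v}\lesssim\|h\|_2\|h'\|_2.$$

The counts in (E1) follow from Chernoff's bound. For the rest, condition on the types, so that distinct pairs are independent. A probe never reads a pair joining its support to a vertex outside the folds it uses. Hence (3) applies given the probes, and yields (E2) and (E4). For (E3), condition on the $h_l$ and on their averages over $F_0$. The variables $s_l(v)$ are then independent over $(l,v)$, with means $\hat f_l(\tau_v)$, and (3) applies again. A union bound covers the polynomially many statements.

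Call their intersection the *good event*. On it, two vertices of one type have scores within $2t\|h\|_2$ of each other. By induction on the rounds, Algorithm 2 never divides a type, so its partition is always a type partition.

### A.1.3 A Round Without Cuts Certifies Stability

**Lemma 5.** *On the good event, if a round with partition $\mathcal P$ makes no cut, then $\mathcal P$ is stable. If also $|W\cdot\Delta|\le9\|W\|_F\log n$ for all candidates of that round, then $\mathcal P$ is flat.*

*Proof.* **Step 1: all scores are bounded.** Every type occurs in the target half. Since there is no cut, (E2) bounds the range of each $\hat f$ by $4Lt\|h\|_2$. Since $s$ averages to zero on $I\cap F_0$, both $\hat f$ and $s$ are $\lesssim\|h\|_2$. Uniform and seed probes have $\|h\|_2\le2$, and product probes have $\|h\|_2\le\max|H|$. By induction, all $\|h\|_2$, $s$ and $\hat f$ are $\lesssim1$.

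**Step 2: a recursion for the mean functions.** Let $\rho$ denote any scalar in $[1/C,1]$, and $\delta$ any function with $\delta(a)\lesssim n_a^{-1/2}$. Both may change between occurrences. On a class $I$ we have $|\delta|_*\lesssim1$ and $\|\delta\|\lesssim N_I^{-1/4}$.

For a probe on $J$ put $\hat h(b)=y_b^{-1}\sum_{\tau_v=b}h(v)$, so that $\sum_vf(\tau_v)h(v)=\langle f,\hat h\rangle$. By (E1) and (E3), with $\rho=\sqrt{|G|/N_J}$:

- a uniform probe has $\hat h=\rho(1+\delta)$, with this $\delta$ centred;
- a product probe has $\hat h=\rho(g-\bar H+\delta)$.

By (1), $\hat f$ is a constant plus the centred function $N_J^{-1/2}(\sum_vh(v))\phi+M\hat h$. The constant equals $\sum_a(n_a/N_I)\hat f(a)$. It is $\lesssim N_I^{-1/2}$ by (E1), (E2) and the zero average of $s$. Seed and product probes sum to zero, so
$$\hat f=\begin{cases}\rho(\phi+M\delta)+\delta&\text{(uniform)},\\ r_{\cdot\,\tau_x}-r_{\cdot\,\tau_{x'}}+\delta&\text{(seed)},\\ \rho M\big(\prod_l\hat f_l+\delta\big)+\delta&\text{(product)}.\end{cases}\tag{4}$$

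**Step 3: $\kappa\lesssim\eta^{-1/2}$.** Fix $I$, $J$ and $j\le K$. Start from a seed in $I$ with types $a,a'$. Apply product probes with one factor, alternating between the two classes and always using order $j$. This gives mean functions $\hat f_1,\dots,\hat f_K$ on $J,I,J,\dots$

With $g=r_{a\cdot}-r_{a'\cdot}$, equation (4) gives
$$\hat f_2(a)-\hat f_2(a')-\rho\langle g,g+\delta\rangle\lesssim1.$$
By Step 1, $\|g\|\lesssim1$. Averaging over $a'$ with weights $n_{a'}/N_I$ gives $\|r_{a\cdot}\|\lesssim1$. Thus $y_br_{ab}^2\lesssim1$, and symmetrically $y_ar_{ab}^2\lesssim1$.

Let $\sigma$ be the operator norm of $M_{IJ}$, so that $y_ay_br_{ab}^2\le\sigma^2$. Suppose $\sigma>\eta^{-1/2}$, and by symmetry assume $N_I\le N_J$. Take unit vectors with $M_{IJ}\psi_J=\sigma\psi_I$ and $M_{JI}\psi_I=\sigma\psi_J$. The function $\psi_I$ is centred and $\sum_{a\in I}y_a=\sqrt{N_I}$, so some $a,a'$ satisfy $\psi_I(a)-\psi_I(a')\ge N_I^{-1/4}$. Use these seed types.

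Let $x_i$ be the inner product of $\hat f_i$ with $\psi_J$ for odd $i$, and with $\psi_I$ for even $i$. Put $z=N_I^{-1/4}\log^Cn$. By (4),
$$x_1\ge\sigma N_I^{-1/4}-z,\qquad x_{i+1}\ge\rho\sigma(x_i-z)-z.$$
Hence $x_K\ge(\sigma/C)^Kn^{-1/4}\ge C^{-K}n^{1/(2\varepsilon)-1/4}$. Step 1 gives $x_K\lesssim n^{1/4}$, a contradiction since $\varepsilon<1$. So $\sigma\le\eta^{-1/2}$. Together with $|r_{ab}|\le4$, these bounds prove the claim.

**Step 4: profiles.** Consider a profile $f$ of size $k\le K$ with orders at most $K$, and any $k$ of the folds $F_1,\dots,F_K$. We claim that some product $\tilde f$ of mean functions, whose probes use disjoint subsets of these folds, satisfies
$$|\tilde f-\rho f|_*\lesssim\eta^{-k/2}.$$
Since $\tilde f\lesssim1$, this implies $|f|_\infty\lesssim\eta^{-k/2}$.

We use induction on $k$. For $f=\phi$ and $f=Mg$, the claim follows from (4), (2) and Step 3. For $f=f_1f_2$, divide the folds between the factors and use
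$$\tilde f_1\tilde f_2-\rho_1\rho_2f_1f_2=(\tilde f_1-\rho_1f_1)\tilde f_2+\rho_1f_1(\tilde f_2-\rho_2f_2)$$
with $|fg|_*\le|f|_*|g|_\infty$. Steps 3 and 4 prove stability.

**Step 5: flatness.** By (E1) and Step 1, $\|W\|_F\lesssim1$. The additional hypothesis and (E4) give
$$\Gamma:=\sum_{u,v}h(u)h'(v)w^j_{\tau_u\tau_v}\lesssim\sqrt m$$
for all candidates. Let $h'$ be uniform on $J$.

First let $h$ be the product probe on $I$ built from the order-$j$ score of another uniform probe on $J$. By Step 2,
$$\Gamma=\rho\langle\phi+M\delta,\ \phi+M\delta+\delta\rangle.$$
Since $\|M\delta\|\lesssim\eta^{-1/2}$, we get $\|\phi\|\lesssim m^{1/4}\eta^{-1/2}$.

Next let $h$ be uniform on $I$. By (1),
$$\Gamma=\rho\big(\sqrt{N_IN_J}\,\bar w+\langle\phi_{IJ},\delta\rangle+\langle\phi_{JI},\delta\rangle+\langle\delta,M\delta\rangle\big).$$
Hence $\sqrt{N_IN_J}\,\bar w\lesssim m^{1/2}\eta^{-1/2}$. ∎

### A.1.4 Stability Implies Hardness

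For finding a type, the *weakened experiment* has $m_0\le mn^{-\varepsilon}$ graphs per label. For classification, it has $m$ graphs per label and effects multiplied by $n^{-\varepsilon/2}$. In both cases the array $w^j$ is multiplied by a scalar of at most $\eta^{4j}$.

In this subsection, $\mathcal P$ is stable for the original experiment, and for classification it is also flat. All symbols, including $m$, now refer to the weakened experiment.

**Lemma 6.** *For all orders, $\kappa\le\eta^3$, and every profile of size $k$ has $|f|_\infty\le\eta^k$. For classification, also $\|f\|\le m^{1/4}\eta^k$ and $\sqrt{N_IN_J}|\bar w|\le m^{1/2}\eta$.*

*Proof.* For $j\le K$, the bounds on $\kappa$, $\bar w$ and $\|\phi\|$ follow by rescaling. For $j>K$ they follow from $|w^j|\le n^{-4/\varepsilon}$.

Let $k_0=\lceil1/\varepsilon\rceil$, so that $2k_0\le4/\varepsilon\le K$. A profile of size $k\le2k_0$ has $|f|_\infty\le\eta^{3k}$. If all its orders are at most $K$, this follows by rescaling. Otherwise $|f|_\infty\le(4\sqrt n)^kn^{-4/\varepsilon}\le(4/\sqrt n)^k$. Consequently, for $k_0\le k\le2k_0$,
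$$|f|_*\le n^{1/4}\eta^{3k}\le\eta^k.$$

The bound $|f|_*\le\eta^k$ extends to $k>2k_0$ by induction. If $f=Mg$, use (2) and $L\eta^3\le\eta$. If $f=f_1f_2$, one factor, say $f_1$, has size at least $k_0$, and $|f|_*\le|f_1|_*|f_2|_\infty$.

Finally, the bound on $\|f\|$ follows by induction from (2) and $\|f_1f_2\|\le\|f_1\|\,|f_2|_\infty$. ∎

Now condition on the class of every vertex, and write $N_v=N_I$ for $v\in I$. The types remain independent, with probabilities $n_a/N_I$. A *diagram of size $k$* is a product $\Pi$ of $k\ge1$ factors of the forms $r^j_{\tau_u\tau_v}$ and $\phi^j_{IJ}(\tau_u)$, whose vertices are connected by the $r$-factors, viewed as edges.

**Lemma 7.** *For every vertex $o$ of a diagram, and every type $a$ in its class,*
$$|\mathbb E[\Pi\mid\tau_o=a]|\le\eta^k\prod_{v\ne o}N_v^{-1/2}.\tag{5}$$
*For classification, also*
$$|\mathbb E\Pi|\le\sqrt m\,\eta^k\prod_vN_v^{-1/2}.\tag{6}$$
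*The products run over the vertices of the diagram.*

*Proof.* Repeatedly integrate out a vertex $v\ne o$ of degree one. If $v$ carries no profile, the expectation is zero, because $r$ is centred. Otherwise $v$ carries a product $g$ of profiles. Integration then gives the factor $N_v^{-1/2}$ and places the profile $Mg$ on the neighbour of $v$.

At the end, all vertices other than $o$ have degree at least two. Bound the profiles by Lemma 6, and each remaining edge by $\eta^3(y_a^+y_b^+)^{-1/2}$. Each remaining $v\ne o$ then contributes at most
$$\sum_b\frac{n_b}{N_v\,y_b^+}\le LN_v^{-1/2}.$$
There are no more such vertices than edges, and $L\eta^3\le\eta$. This proves (5).

For (6), prune without protecting any vertex. If edges remain, the same estimate applies to every remaining vertex. Otherwise a single vertex $v$ remains, carrying a profile $f$ of size $k$. If $f$ is $\phi$ or $Mg$, its mean is zero. If $f=f_1f_2$, its mean is $N_v^{-1/2}\langle f_1,f_2\rangle$, and Lemma 6 applies. ∎

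We next reduce both problems to cumulants. To find type $a$, assume that $a$ and $0$ share a class, draw $\tau_1$ uniformly from $\{a,0\}$, and let $\chi=\pm1$ record the choice. For classification, draw $Y$ uniformly and let $\chi=2Y-1$. In both cases $\chi$ is independent of the vertex classes.

The training graphs of label 0 are independent of everything else, so we condition on them too. Let $X_e$ be the rest of the record of the pair $e$. Let $Q_e$ be its mass function given $(\Delta_e,Y)$, and let $\bar Q_e=\mathbb E[Q_e\mid\tau,Y]$. When finding a type, $Y$ is absent.

The law of $m$ independent Bernoulli$(P_e+\zeta)$ bits is a polynomial in $\zeta$, say
$$B_\zeta(z)=\sum_j(\sqrt m\,\zeta)^jq_{e,j}(z).$$
For complex $\zeta$ and $P'=P_e+\Delta_e$,
$$\sum_z\frac{|B_\zeta(z)|^2}{B_{\Delta_e}(z)}=\Big(1+\frac{|\zeta-\Delta_e|^2}{P'(1-P')}\Big)^m.$$
This is at most $C$ on the circle $|\zeta|=2/\sqrt m$. Cauchy's estimate therefore gives
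$$\sum_zq_{e,j}(z)^2/B_{\Delta_e}(z)\le C4^{-j}.\tag{7}$$

The law of the new graph's bit is affine in $Y\Delta_e$, with both probabilities at least $c_0$. Hence
$$\bar Q_e=\sum_{\iota}R_{e,\iota}\,q_{e,\iota},\qquad R_{uv,(j,i)}=(Y/\sqrt m)^i\,w^{j+i}_{\tau_u\tau_v},$$
where $\iota=(j,i)$, $j\ge0$ and $i\in\{0,1\}$. Only $i=0$ occurs when finding a type. The functions $q_{e,\iota}$ are deterministic and satisfy $\sum_z q_{e,\iota}^2/Q_e\le C4^{-j}$. They sum to zero unless $\iota=(0,0)$, in which case $R_{e,\iota}=1$.

**Lemma 8.** *Under this conditioning, every $f$ of degree at most $D$ satisfies*
$$(\mathbb E\chi f)^2\le\mathbb Ef^2\sum_{1\le|E|\le D}C^{|E|}\max_{\iota_e\ne(0,0)}\operatorname{cum}\big(\chi,(R_{e,\iota_e})_{e\in E}\big)^2,$$
*where $E$ ranges over sets of pairs and $\operatorname{cum}$ is the joint cumulant.*

*Proof.* Put
$$c_E(z)=\operatorname{cum}\big(\chi,(\bar Q_e(z_e))_{e\in E}\big),\qquad\Psi_E=c_E(X_E)\Big/\prod_{e\in E}Q_e(X_e).$$
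By multilinearity,
$$c_E=\sum_{\iota_e\ne(0,0)}\operatorname{cum}\big(\chi,(R_{e,\iota_e})_{e\in E}\big)\prod_{e\in E}q_{e,\iota_e}.$$
So $c_E$ sums to zero in each coordinate, and $c_\varnothing=\mathbb E\chi=0$. Conditioning on $(\tau,\Delta,Y)$ shows that the $\Psi_E$ are orthogonal. It also shows that $\Psi_E$ is orthogonal to every function $f$ of $X_{E'}$ unless $E\subseteq E'$. For such an $f$, the moment–cumulant recursion gives
$$\sum_{E\subseteq E'}\mathbb E\Psi_Ef=\sum_zf(z)\sum_{E\subseteq E'}c_E(z_E)\,\mathbb E\prod_{e\in E'\setminus E}\bar Q_e(z_e)=\sum_zf(z)\,\mathbb E\Big[\chi\prod_{e\in E'}\bar Q_e(z_e)\Big]=\mathbb E\chi f.$$
By linearity, $\mathbb E\chi f=\mathbb E[f\sum_{|E|\le D}\Psi_E]$ for every $f$ of degree at most $D$. Apply Cauchy–Schwarz. The triangle inequality and the summability of $2^{-j}$ bound $\|\Psi_E\|_{L^2}$ by $C^{|E|}$ times the largest absolute cumulant. ∎

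**Lemma 9.** *If $\mathcal P$ is stable and a type $a\neq0$ shares a class with $0$, then finding type $a$ is $\varepsilon$-hard in the weakened experiment. If $\mathcal P$ is stable and flat, then classification is $\varepsilon$-hard in the weakened experiment.*

*Proof.* Fix $E$ with $|E|=k$, and fix the indices $\iota_e$. Call a factor *marked* if $i=1$. Expand each $R_{e,\iota_e}$ by (1), which gives $4^k$ cumulants, and consider one of them.

Call an endpoint of a pair *bound* if it is an argument of the chosen $r$ or $\phi$, and *free* otherwise. The $r$-factors divide the bound vertices into connected *clusters*. A cumulant vanishes when its arguments split into two nonempty independent groups. We may therefore assume the following.

- When finding a type, no $\bar w$-term occurs, and there is one cluster, which contains vertex 1.
- For classification, every $\bar w$-term is marked, and every cluster contains a marked factor.

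Let $B$ be the set of bound vertices, with vertex 1 removed when finding a type. We claim that
$$|\operatorname{cum}|\le(k+1)^{k+1}\eta^k\prod_{v\in B}N_v^{-1/2}\prod_{\text{free endpoints }v}N_v^{-1/2},\tag{8}$$
where free endpoints are counted with multiplicity.

Write the cumulant as a sum, over set partitions of its $k+1$ arguments, of products of moments. The absolute values of the coefficients sum to at most $(k+1)^{k+1}$. Each moment factorizes over diagrams. The variables $\chi$ and $Y$ are bounded by one. They cost nothing, since they are either independent of the types or determined by $\tau_1$, on which we condition below.

By (1), each $\phi$-term supplies the factor for its free endpoint. By Lemma 6, a marked $\bar w$-term supplies $\eta$ and the factors for both its endpoints.

It remains to treat the bound vertices. Within each cluster, order the diagrams so that each one after the first shares a vertex with an earlier one.

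- When finding a type, list first all diagrams containing vertex 1, and apply (5) to them with $o=1$. This does not involve the law of $\tau_1$.
- For classification, apply (6) to the first diagram. A marked factor in the cluster cancels the $\sqrt m$.

To every other diagram apply (5), with $o$ a vertex that appeared earlier. Each $v\in B$ receives the factor $N_v^{-1/2}$ at its first appearance, and any further such factors are at most one. This proves (8).

With overwhelming probability every class has $|J|\le2N_J$, so that $\sum_{v\in V}N_v^{-1}\le2L$. On this event, sum the square of (8) over $E$ and the choices of terms, by listing the $2k$ endpoints in order. An endpoint that is vertex 1, or repeats an earlier bound vertex, has at most $2k$ choices. Any other endpoint carries its own weight $N_v^{-1}$, and these weights sum to at most $2L$. For $D=n^{\varepsilon/30}$, the sum in Lemma 8 is therefore at most
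$$\sum_{1\le k\le D}C^k(k+1)^{2k+2}(2k+2L)^{2k}\eta^{2k}\le\sum_{k\ge1}(CD^6\eta^2)^k\le Cn^{-\varepsilon/20}.$$

Off this event, use the conditional bound $(\mathbb E\chi f)^2\le\mathbb Ef^2$. Removing the conditioning by Cauchy–Schwarz gives $(\mathbb E\chi f)^2\le Cn^{-\varepsilon/20}\,\mathbb Ef^2$. Finally, $2\mathbb E\chi f=\mathbb E'f-\mathbb E''f$ and $2\mathbb Ef^2=\mathbb E'f^2+\mathbb E''f^2$, which gives Definition 1. ∎

## A.2 Theorem Proof

### A.2.1 Proof of Theorem 1

Work on the good event, in either run of Algorithm 2. Every type occurs in the target half, and type 0 forms a majority there. No type is divided, so the largest final class contains all target vertices of type 0. Hence $\hat S\subseteq S$.

A partition of $L$ types can be strictly refined at most $L-1$ times, so some round makes no cut. By Lemma 5, its partition $\mathcal P$ is stable. If a target vertex of type $a\neq0$ is missed, then $a$ and $0$ share a final class, and hence a class of $\mathcal P$. By Lemma 9, finding type $a$ from $m_0$ graphs per label is $\varepsilon$-hard. ∎

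### A.2.2 Proof of Theorem 2

On the good event, take a round without cuts. Its partition is stable. By the hypothesis and Lemma 9, it is not flat. By Lemma 5, some candidate therefore has $|W\cdot\Delta|>9\|W\|_F\log n$.

Normalize the nonzero candidates to $\|W\|_F=1$, and condition on $\Delta$ and the training graphs. By Hoeffding's inequality, with overwhelming probability $W\cdot A$ is within $\log n$ of its mean $W\cdot P+y\,W\cdot\Delta$. This holds for all candidates, for the two additional graphs and for the new graph.

The selected candidate then has observed gap greater than $7\log n$, and so $|W\cdot\Delta|>5\log n$. The new graph's value is within $2\log n$ of the reference value for its own label, and more than $3\log n$ from the other. It is classified correctly. ∎

### A.2.3 Proof of Theorem 3

*Part 1.* By (3) and the counts in (E1), with overwhelming probability
$$T(u)=\sum_{b\in J}n_bw^j_{\tau_ub}+O\big(\sqrt{N_J}\log^3n\big)$$
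for all $u$, all unions of types $J$ and $j=1,2$. So Algorithm 1 never divides a type, and its largest class contains type 0. It also separates any two types whose sums differ by more than $4L\sqrt{|J|}\log^4n$.

For $a\ne a'$, the absence of ties means that the nonzero terms of
$$\sum_{b\in J}n_bw^j_{ab}-\sum_{b\in J}n_bw^j_{a'b}$$
have distinct polynomial orders. The difference is thus asymptotic to its largest term. Consequently type $a$ becomes a class by itself whenever $n_b|w^j_{ab}|$ exceeds $\sqrt{N_J}$ by a positive power of $n$, for some current class $J$, some $b\in J$ and some $j\le2$.

This happens in the first round if $\mu>\mu_1(a)$. It happens in the round after $b$ is isolated if $\mu>\mu(a\mid b)$. An optimal chain can be chosen without repeated types, so $L$ rounds suffice.

*Part 2.* Let $I=\{b:\mu^*(b)>\mu\}$, which contains $0$ and $a$. Let $\mathcal P$ consist of $I$ and singletons. Every $a'\in I$ has $\mu<\mu_1(a')$. It also has $\mu<\mu(a'\mid b)$ for all $b\notin I$, because $\mu^*(a')\le\max\{\mu^*(b),\mu(a'\mid b)\}$.

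Since $N_I\ge2n/3$, for every class $J$ and all large $n$,
$$\sum_{b\in J}y_b|w^j_{a'b}|\le1\qquad(a'\in I)$$
when $j=1,2$. The same holds for $j\ge3$, since weak edges give $|w^j_{a'b}|\le w^2_{a'b}$.

All profiles on singleton classes vanish, and $r$ vanishes outside $I\times I$. On $I$, the last display gives $|\phi|_\infty\le2$ and $\sum_by_b|r_{a'b}|\le4$. Together with $|r|\le4$ and the symmetry of $r$, this yields $\kappa\le4$, and $|f|_\infty\le4^k$ for profiles of size $k$. So $\mathcal P$ is stable, and Lemma 9 applies. ∎

### A.2.4 Proof of Theorem 4

Given $\tau_1$, the $n-1$ records in row 1 are independent, and their label-0 parts carry no information. The label-1 part of the record of $e$ has law $B_0$ if $\tau_1=0$. If $\tau_1=a$, its law is
$$B_0+\sum_{j\ge1}\omega_jq_{e,j},\qquad\omega_j=\frac1n\sum_bn_bw^j_{ab}.$$
Since $\mu<\mu_1(a)$, and $|w^j_{ab}|\le w^2_{ab}$ for $j\ge2$, we have $\sup_j|\omega_j|=o(n^{-1/2})$.

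By (7) with $\Delta_e=0$, the $\chi^2$-divergence for each record is $o(1/n)$, uniformly in $e$. The divergence for the whole row is therefore $(1+o(1/n))^{n-1}-1=o(1)$, and the total variation distance tends to zero. ∎
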